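# Two Averages Suffice: A Short Proof of Hard-versus-Soft Rate Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-dependent decision weights can be learned by fitting one logistic model per region or by blending a few experts. Hu and Ahn (2026, Theorem 1) separate the two approaches. Under overlap, a balanced hard partition has mean squared error of order $(J/n)^{2/3}$, whereas a soft model with known gate attains $O((KJ+p)/n)$. Their argument quotes the rate of the logistic maximum likelihood estimator (MLE) on both sides.

We give a short proof that includes this estimation step. One inequality, valid on every sample, controls a logistic fit by two centered averages, and it serves both classes. The hard approximation floor follows from a union bound. The proof needs no exponential concentration inequality, empirical process, matrix inversion, or control of cell counts.

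An unconstrained logistic MLE fails to exist with positive probability, so its mean squared error requires a convention. We prove the theorem under both usual ones: for the MLE over a large ball, and for the unconstrained MLE on a regular event.

## 1 Introduction

Many comparisons between model classes rest on the rule that fitting $r$ parameters to $n$ observations costs $r/n$. For logistic regression, justifying this rule is usually the longest part of the comparison. The empirical curvature is random and fades away from the target, and a partition makes the sample sizes random too. This raises the question: *how much of that randomness has to be controlled?*

We consider the rate separation theorem of Hu and Ahn (2026) for contextual decision-weight learning. If features have norm at most $\rho$, the logistic loss keeps a fixed fraction of its curvature within distance $1/\rho$ of the target. At that distance, the fluctuation of the Hessian contributes on the same scale as the score, even in Frobenius norm. We can therefore add the two errors, without first proving that the empirical Hessian is well conditioned. A hard cell is handled by setting the features to zero outside it.

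The argument draws on convex localization (Hjort and Pollard, 1993), the self-concordance of the logistic loss (Bach, 2010), and the ball-covering lower bound of quantization theory (see Graf and Luschgy, 2000). None of these ideas is new here, and we prove the forms we use. The closest estimation analyses are those of Kuchibhotla (2018), Ostrovskii and Bach (2021), Chardon et al. (2024), and Gonen and Shalev-Shwartz (2018), which Section 5 compares with ours. The contribution is a shorter route to the theorem:

- We bound the error of a logistic fit by two averages, assuming curvature only at the target and allowing misspecification.
- We obtain the hard and soft upper bounds as two substitutions into that bound, with explicit constants.
- We recover the overlap floor, with the same constant $1/12$, for every map that takes at most $M$ values.

## 2 Problem Setup

### 2.1 Logged data and working assumptions

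Write $\|\cdot\|$ for the Euclidean norm, $\sigma(t)=1/(1+e^{-t})$, and $\ell(y,t)=\log(1+e^t)-yt$. The log consists of $n$ independent copies of a context, decision, and binary output $(X,D,Y)$. Here $X\sim\mathrm{Unif}[0,1]$, the decision factors are $Z=z(X,D)\in\mathbb R^J$, and

$$
\mathbb P(Y=1\mid X,D)=\sigma\big(b^\star(X)+w^\star(X)^\top Z\big),
\qquad
w^\star(x)=\sum_{k=1}^K\alpha_k^\star(x)\beta_k^\star,
$$

where $\alpha^\star(x)$ is a probability vector. The following conditions are collected from Appendix A.3 of Hu and Ahn (2026). All constants in them are positive.

**Hard class.** Fix a baseline $b_0$ and a partition of $[0,1]$ into intervals $I_1,\dots,I_M$ with probabilities $p_m\ge c_0/M$. The pseudo-truth $\beta_m^\circ$ minimizes $\mathbb E[\ell(Y,b_0(X)+\beta^\top Z)\mid X\in I_m]$ over $\mathbb R^J$, and $w_M^\circ$ equals $\beta_m^\circ$ on $I_m$. We assume bounded features, Fisher curvature, and pseudo-truth compatibility:

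$$
\|Z\|_\infty\le B,\qquad
\mathbb E\big[\sigma'(b_0(X)+\beta_m^{\circ\top}Z)\,ZZ^\top\mid X\in I_m\big]\succeq c_FI,
$$

$$
\mathbb E\|w_M^\circ(X)-w^\star(X)\|^2\le C_{\rm app}/M^2 .
$$

**Soft class.** The gate $\alpha^\star$ is known, and $b^\star=\psi^{\star\top}\varphi$ for a known basis $\varphi(x)\in\mathbb R^p$. Put

$$
\Phi=\big(\varphi(X),\alpha_1^\star(X)Z,\dots,\alpha_K^\star(X)Z\big),
\qquad
\theta^\star=(\psi^\star,\beta_1^\star,\dots,\beta_K^\star).
$$

We assume $\|\Phi\|_\infty\le B$ and $\mathbb E[\sigma'(\theta^{\star\top}\Phi)\Phi\Phi^\top]\succeq c_FI$.

**Projected overlap.** For the lower bound only, there are a unit vector $v$ and an interval $[a,b]\subset[0,1]$, with $a<b$, such that

$$
v^\top\big(w^\star(t)-w^\star(s)\big)\ge\kappa(t-s)\qquad(a\le s<t\le b).
$$

### 2.2 Estimators and error criterion

The hard estimator $\hat w_M$ equals $\hat\beta_m$ on $I_m$, where $\hat\beta_m$ is the logistic MLE in that cell with offset $b_0$. The soft estimator is $\hat w_{\rm soft}=\sum_k\alpha_k^\star\hat\beta_k$, whose experts are blocks of the logistic MLE with features $\Phi$. The criterion $\mathbb E\|\hat w(X)-w^\star(X)\|^2$ averages over the log and an independent context.

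At every $n$, the unconstrained likelihood has no maximizer with positive probability (Appendix A.4). Unless stated otherwise, each likelihood is therefore maximized over a ball $\{\|\theta\|\le R\}$ containing its target, with ties broken measurably. This gives the ordinary MLE whenever that is unique and lies in the ball. The convention adds no assumption on the model, and $R$ can be chosen without knowing the targets (Appendix A.4). We also treat the unconstrained MLE directly.

## 3 The Two-Average Bound

Both estimators are built from the following regression. Let $(O_i,U_i,Y_i)_{i\le n}$ be independent copies of an offset $O\in\mathbb R$, a feature vector $U\in\mathbb R^r$, and a label $Y\in\{0,1\}$. Define

$$
L_n(\theta)=\frac1n\sum_{i=1}^n\ell(Y_i,O_i+\theta^\top U_i).
$$

Fix a target $\theta^\circ$, write $T=O+\theta^{\circ\top}U$, and suppose that for some $\rho,q,c>0$,

$$
\|U\|\le\rho,\quad
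\mathbb P(U\ne0)\le q,\quad
\mathbb E[(\sigma(T)-Y)U]=0,\quad
H:=\mathbb E[\sigma'(T)UU^\top]\succeq cqI. \tag{1}
$$

We will take $q=p_m$ for a hard cell and $q=1$ for the soft model. The two averages are the score and the Hessian at the target:

$$
g=\frac1n\sum_i(\sigma(T_i)-Y_i)U_i,
\qquad
H_n=\frac1n\sum_i\sigma'(T_i)U_iU_i^\top .
$$

With $\|\cdot\|_F$ the Frobenius norm, set

$$
V=\frac{e\|g\|+\|H_n-H\|_F/\rho}{cq},
\qquad
\delta=\frac{9\rho^2}{c^2nq}.
$$

## 4 Theory

Proposition 1 gives the approximation floor, Proposition 2 gives the estimation bound, and Theorem 1 combines them. Complete proofs are in Appendix A.

### 4.1 A map with few values cannot follow an overlapping target

**Proposition 1 (Overlap floor).** *Under projected overlap, every measurable $w:[0,1]\to\mathbb R^J$ with at most $M$ values satisfies*

$$
\mathbb E\|w(X)-w^\star(X)\|^2\ge\frac{\kappa^2(b-a)^3}{12M^2}.
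$$

The shape of the cells plays no role. Each value can be close to $w^\star$ only on a short stretch of the overlap interval.

### 4.2 Two averages control a logistic fit

**Proposition 2 (Two-average bound).** *Under (1), every $\theta$ with $L_n(\theta)\le L_n(\theta^\circ)$ satisfies*

$$
\min\{\|\theta-\theta^\circ\|,\,1/\rho\}\le V .
$$

*Moreover, $\mathbb EV^2\le\delta$, and $\mathbb EV^4\le7\delta^2$ if $nq\ge1$.*

The first inequality holds even when the sample is separable or the cell is empty. The variance bound alone gives the rates in $n$ and $M$. The fourth moment is used only to make the leading constant independent of $R$ and the dimension.

**Corollary 1 (Logistic estimation error).** *Assume (1).*

*(i) The regular event $\mathcal E=\{V<1/\rho\}$ has probability at least $1-\rho^2\delta$. On it, $L_n$ has an unconstrained minimizer $\hat\theta$, and $\mathbb E[\|\hat\theta-\theta^\circ\|^2\mathbf 1_{\mathcal E}]\le\delta$.*

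*(ii) Let $\hat\theta$ minimize $L_n$ over $\{\|\theta\|\le R\}$, where $R\ge\|\theta^\circ\|$. Then $\mathbb E\|\hat\theta-\theta^\circ\|^2$ is at most $\max\{1,4R^2\rho^2\}\,\delta$ for every $n$. It is at most $2\delta$ once $nq\ge\max\{1,252R^2\rho^6/c^2\}$.*

### 4.3 Rate separation with explicit constants

Hu and Ahn take $np_m$ to be large relative to $J$. We quantify this by $n_0(r)=\max\{1,\,252R^2B^6r^3/c_F^2\}$.

**Theorem 1 (Rate separation of Hu and Ahn).** *Assume the conditions of Section 2.*

**A. Hard class.** *If $np_m\ge n_0(J)$ for all $m$, then*

$$
\mathbb E\|\hat w_M(X)-w^\star(X)\|^2\le\frac{2C_{\rm app}}{M^2}+\frac{36B^2}{c_F^2}\,\frac{MJ}{n}.
$$

*For $M=\lceil(n/J)^{1/3}\rceil$ and large $n$, the error is $O((J/n)^{2/3})$. Under projected overlap it is $\Theta((J/n)^{2/3})$.*

**B. Soft class with oracle gate.** *If $n\ge n_0(KJ+p)$, then*

$$
\mathbb E\|\hat w_{\rm soft}(X)-w^\star(X)\|^2\le\frac{18B^2}{c_F^2}\,\frac{KJ+p}{n}.
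$$

**C. Unconstrained fits.** *For every $n$, both displayed bounds hold for the unconstrained MLEs when the expectation is restricted to the regular event. In A, this means the regular event of the cell containing $X$. The excluded probability is at most $9B^4MJ^2/(c_F^2n)$ in A and $9B^4(KJ+p)^2/(c_F^2n)$ in B.*

As in the original argument, the estimation constants depend only on the design bound and the curvature. Below the thresholds, Corollary 1(ii) still gives the bounds in A and B, with the estimation term multiplied by at most $\max\{1,4R^2B^2r\}$. Here $r$ is $J$ in A and $KJ+p$ in B.

## 5 Comparison with Earlier Proofs

**The original argument.** Hu and Ahn (2026) invoke the mean squared error rate of the logistic MLE twice without deriving it. On the hard side they also work on an event where the cell counts are regular. Their floor uses a comonotonicity bound on each cell, followed by Jensen's inequality over the cell lengths. Here the MLE rate is proved once, the counts never appear, and the floor is a single integral.

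**Localization arguments.** Ostrovskii and Bach (2021) first show that the empirical and population Hessians are comparable with high probability, and then localize the estimator through a tail bound on the score. Kuchibhotla (2018) uses a fixed-point theorem to bound the error by a multiple of $\|H_n^{-1}g\|$ when that quantity is small, which leaves the inverse to be controlled. Chardon et al. (2024) combine convex localization with sharp gradient and Hessian bounds. These works obtain finer conclusions than Theorem 1 needs. Our $V$ is a sum of norms of centered averages, so its moments follow by expansion.

**Stability arguments.** Gonen and Shalev-Shwartz (2018) give a short proof of an expected excess risk of order $r/n$ on compact domains, using leave-one-out stability and preconditioning. Their constant involves the reciprocal of the least scalar curvature on the domain, which here can be of order $e^{RB\sqrt r}$. That bound therefore gives neither the dimension dependence in A and B nor part C.

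## A Proofs and scope notes

### A.1 Overlap floor proof

Projected overlap gives $\|w^\star(x)-w^\star(x')\|\ge\kappa|x-x'|$ on $[a,b]$. Hence, for each value $\gamma$ of $w$, the set $\{x\in[a,b]:\|w^\star(x)-\gamma\|\le t\}$ has diameter at most $2t/\kappa$. A union bound over the values yields

$$
\mathbb P\big(\|w(X)-w^\star(X)\|>t\big)\ge(b-a)-\frac{2Mt}{\kappa}.
$$

Multiply by $2t$ and integrate over $0\le t\le\kappa(b-a)/(2M)$. The left side contributes at most $\mathbb E\|w(X)-w^\star(X)\|^2$, and the right side contributes $\kappa^2(b-a)^3/(12M^2)$. This proves Proposition 1. ∎

### A.2 Two-average bound proof

**Proof of Proposition 2.** Since $|(\log\sigma')'|=|1-2\sigma|\le1$, we have $\sigma'(t+\tau s)\ge e^{-\tau}\sigma'(t)$ for $|s|\le1$ and $\tau\in[0,1]$. Taylor's formula and $\int_0^1(1-\tau)e^{-\tau}d\tau=1/e$ then give a case of Bach's (2010) inequality:

$$
\ell(y,t+s)\ge\ell(y,t)+(\sigma(t)-y)s+\sigma'(t)s^2/e\qquad(|s|\le1). \tag{2}
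$$

Suppose $L_n(\theta)\le L_n(\theta^\circ)$ and $\theta\neq\theta^\circ$. Let $u$ have the direction of $\theta-\theta^\circ$ and length $\min\{\|\theta-\theta^\circ\|,1/\rho\}$, so that $|u^\top U_i|\le1$. By convexity and then (2),

$$
0\ge L_n(\theta^\circ+u)-L_n(\theta^\circ)\ge g^\top u+u^\top H_nu/e .
$$

Therefore

$$
cq\|u\|^2\le u^\top H_nu+u^\top(H-H_n)u
\le e\|g\|\,\|u\|+\|H_n-H\|_F\,\frac{\|u\|}{\rho}
=cqV\|u\|,
$$

so $\|u\|\le V$.

For the moments, let $\xi_i$ be i.i.d. Euclidean vectors with $\|\xi_i\|\le A\,\mathbf 1\{U_i\ne0\}$, and put $\eta_i=\xi_i-\mathbb E\xi_i$. Then $\mathbb E\|\eta_i\|^2\le A^2q$ and $\|\eta_i\|\le2A$. Expand the powers of $\|\sum_i\eta_i\|^2=\sum_{i,j}\langle\eta_i,\eta_j\rangle$. Terms in which some index occurs exactly once have mean zero. Applying Cauchy–Schwarz to the others gives

$$
\mathbb E\Big\|\sum_i\eta_i\Big\|^2\le A^2nq,
\qquad
\mathbb E\Big\|\sum_i\eta_i\Big\|^4
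\le n\,\mathbb E\|\eta_1\|^4+3n^2\big(\mathbb E\|\eta_1\|^2\big)^2
\le A^4\big(4nq+3(nq)^2\big).
$$

The last quantity is at most $7A^4(nq)^2$ when $nq\ge1$.

By (1), $g$ has the form $n^{-1}\sum_i\eta_i$ with $A=\rho$. So does $(H_n-H)/\rho$, with $A=\rho/4$, because $\sigma'\le1/4$ and $\|UU^\top\|_F=\|U\|^2$. Since $e+1/4<3$, the triangle inequality gives $\|V\|_{L^2}\le\sqrt\delta$ and, when $nq\ge1$, $\|V\|_{L^4}\le7^{1/4}\sqrt\delta$. ∎

**Proof of Corollary 1.** On $\mathcal E$, Proposition 2 places the nonempty closed set $\{L_n\le L_n(\theta^\circ)\}$ within distance $V$ of $\theta^\circ$. A global minimizer thus exists and has error at most $V$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le\rho^2\delta$, which proves (i).

The minimizer in (ii) belongs to the same set, so its error is at most $V$ on $\mathcal E$. Off $\mathcal E$, its error is at most $2R$ and $\rho V\ge1$. Its squared error is therefore bounded both by $\max\{1,4R^2\rho^2\}V^2$ and by $V^2+4R^2\rho^4V^4$. The first bound gives the claim for every $n$. Under the stated threshold, the second has mean at most $\delta(1+28R^2\rho^4\delta)\le2\delta$. ∎

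### A.3 Rate separation proof

**Part A: Hard rate.** For cell $m$, use all $n$ observations with

$$
O=b_0(X),\quad U=Z\,\mathbf 1\{X\in I_m\},\quad\theta^\circ=\beta_m^\circ,\quad
\rho=B\sqrt J,\quad q=p_m,\quad c=c_F .
$$

Observations outside the cell add only a constant to $L_n$, so $\hat\beta_m$ minimizes $L_n$ over the ball. The mean-zero condition in (1) is the first-order condition for $\beta_m^\circ$; bounded features justify differentiating under the expectation. The curvature condition is the within-cell assumption multiplied by $p_m$. Corollary 1(ii) gives

$$
p_m\,\mathbb E\|\hat\beta_m-\beta_m^\circ\|^2\le\frac{18B^2J}{c_F^2n}.
$$

Summing over cells and using compatibility,

$$
\mathbb E\|\hat w_M(X)-w^\star(X)\|^2
\le\frac{2C_{\rm app}}{M^2}+2\sum_mp_m\,\mathbb E\|\hat\beta_m-\beta_m^\circ\|^2
\le\frac{2C_{\rm app}}{M^2}+\frac{36B^2MJ}{c_F^2n}.
$$

For $n\ge J$, the balanced $M$ lies between $(n/J)^{1/3}$ and $2(n/J)^{1/3}$. Also $np_m\ge c_0n/M\to\infty$, so the threshold eventually holds. Combining the last display with Proposition 1, applied to each realization of $\hat w_M$, gives

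$$
\frac{\kappa^2(b-a)^3}{48}\Big(\frac Jn\Big)^{2/3}
\le\mathbb E\|\hat w_M(X)-w^\star(X)\|^2
\le\Big(2C_{\rm app}+\frac{72B^2}{c_F^2}\Big)\Big(\frac Jn\Big)^{2/3}.
$$

**Part B: Soft rate.** Take $O=0$, $U=\Phi$, $\theta^\circ=\theta^\star$, $\rho=B\sqrt{KJ+p}$, $q=1$, and $c=c_F$. The score has mean zero because the model is correctly specified, so (1) holds. Since $\alpha^\star(x)$ is a probability vector,

$$
\|\hat w_{\rm soft}(x)-w^\star(x)\|\le\max_k\|\hat\beta_k-\beta_k^\star\|\le\|\hat\theta-\theta^\star\|.
$$

Corollary 1(ii) gives the bound.

**Part C: Unconstrained fits.** Make the same substitutions in Corollary 1(i). The excluded probability is at most $\sum_mp_m\cdot9B^4J^2/(c_F^2np_m)=9B^4MJ^2/(c_F^2n)$ in A, and at most $\rho^2\delta=9B^4(KJ+p)^2/(c_F^2n)$ in B. ∎

### A.4 Scope notes

**Why a convention is needed.** The obstruction is separation (Albert and Anderson, 1984). In either regression, curvature forces the first feature coordinate $U^{(1)}$ to be nonzero with positive probability. Given the design, every label pattern has positive probability. So with positive probability, some $U_i^{(1)}$ is nonzero and $Y_i=\mathbf 1\{U_i^{(1)}>0\}$ for all $i$.

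On that event, $\partial L_n/\partial\theta_1<0$ everywhere. No unconstrained minimizer exists, and the constrained one has norm $R$. In particular, Corollary 1(ii) must depend on $R$ through either its constant or its threshold.

**Choosing the radius.** Let $B_\beta=\max_k\|\beta_k^\star\|$. Compatibility implies $p_m(\|\beta_m^\circ\|-B_\beta)_+^2\le C_{\rm app}/M^2$. Hence $\|\beta_m^\circ\|\le B_\beta+\sqrt{C_{\rm app}/c_0}$ for all $m$ and $M$, and one fixed ball contains every target.

No knowledge of this bound is needed. The choice $R=(n/M)^{1/4}$ meets all requirements of A once $n/M$ is large, and $R=n^{1/4}$ meets those of B once $n$ is large.

**What is not claimed.** The threshold $n_0$ is sufficient, and we have not optimized its dependence on dimension. As in Hu and Ahn's proof, the matching $n^{-2/3}$ lower bound concerns the balanced partition size. Their local result for jointly trained gates is a separate theorem and is not treated here.
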